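# On the Best Neural Code for a Nonnegative Perceptron: Nearly Tight Bounds for Independent Patterns under Norm Jitter

Claude

*Autonomous unpublished manuscript*

A perceptron with $n$ nonnegative weights can realize all dichotomies on $n$ linearly independent nonnegative patterns if their $L_1$ norms are equal. Simulations by Legenstein and Maass (2008) indicate that small errors in the norms destroy this capability and that sparse patterns are less vulnerable. We determine, up to logarithmic factors, how much protection any distribution of patterns can give. In our model the patterns are drawn independently from an arbitrary distribution on the simplex, and each is multiplied by an independent gain that is uniform on an interval of length $\gamma\le1$ centered at 1. For $n\ge C/\gamma^2$, every distribution loses at least $c\gamma^2n$ of the $n$ shatterable patterns, and an explicit sparse distribution loses at most $C\gamma^2n\ln^4(2/\gamma)$. Here $c$ and $C$ are absolute constants. The largest jitter at which some distribution loses no pattern is $n^{-1/2}$, up to a power of $\ln n$. We also prove a trade-off between neural activity and loss, which shows that sparsity is necessary for tolerating jitter. The lower bounds allow arbitrary correlations between the presynaptic neurons.

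## 1 Introduction

A readout neuron that learns only through excitatory synapses can be modeled by a perceptron with nonnegative weights. It receives a vector $\mathbf x\in\mathbb R^n_+$ of firing rates and reports whether $\mathbf w^T\mathbf x\ge\theta$, where $\mathbf w\in\mathbb R^n_+$ and $\theta\in\mathbb R$ are adjustable. Throughout, we call a set of patterns *shattered* if such perceptrons realize all dichotomies on it.

Legenstein and Maass (2008) proved that this class has VC-dimension $n$, one less than the unconstrained class. They characterized the shattered sets and deduced that linearly independent nonnegative patterns are shattered whenever their $L_1$ norms agree. A neural circuit cannot normalize its activity exactly, so they also simulated random patterns with slightly jittered norms. Shatterability disappeared quickly as the jitter grew, but sparse patterns did better.

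This leaves open whether the fragility is a defect of the particular distributions that were simulated. A circuit might use unequal firing rates, correlated neurons, or carefully designed tuning curves. Could such a representation retain nearly all $n$ patterns under a fixed amount of jitter, losing only $o(n)$? We show that for independently drawn patterns it cannot, and we determine the unavoidable loss up to logarithmic factors.

Earlier analyses of sign constraints mostly concern a single random dichotomy on patterns with independent components (Amit, Campbell, & Wong, 1989; Brunel, Hakim, Isope, Nadal, & Barbour, 2004). Closer to our question are studies of nonnegative solutions of random linear systems. Clopath and Brunel (2013) found that sparse binary inputs are optimal in their model of an analog perceptron with excitatory weights. Landmann and Engel (2019) computed the solvability threshold for independent Gaussian coefficients and a nearly constant right-hand side. Both studies use the nonrigorous replica method and assume independent components. They therefore give no bound for arbitrary representations.

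Two kinds of distribution-free results are also relevant. Wagner and Welzl (2001) showed that the upper bound theorem for polytopes has a probabilistic counterpart for arbitrary absolutely continuous distributions, and our counting argument is in this spirit. Holzmüller (2021) proved a distribution-free lower bound on the mean squared error of ridgeless regression near the interpolation threshold (see also Muthukumar, Vodrahalli, Subramanian, & Sahai, 2020). A large mean squared error does not contradict nonnegativity, however, since all large errors could be positive. Our main tool, lemma 2, is a one-sided statement: near the interpolation threshold, every interpolant of noisy values must be *too small* on a constant fraction of the inputs.

Section 2 gives the lower bound. Section 3 shows that independent sparse activity nearly attains it at every activity level above order $(\ln n)/n$. Section 4 constructs a distribution whose loss matches the lower bound up to a factor that does not depend on $n$. Complete proofs are in the appendixes. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line, and we assume $n\ge2$.

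## 2 A Lower Bound on the Loss That Holds for Every Code

We use the jitter model from the simulations of Legenstein and Maass (2008), with an arbitrary distribution of patterns.

**Definition 1.** *A code is a probability distribution $\mu$ on $\{\mathbf x\in\mathbb R_+^n:\|\mathbf x\|_1=1\}$. For $0<\gamma\le1$, draw $\mathbf x(1),\dots,\mathbf x(m)$ from $\mu$ and gains $g_1,\dots,g_m$ uniformly from $[1-\gamma/2,1+\gamma/2]$, all independently. Let $F_{shat}(\mu,m,\gamma)$ be the probability that the patterns $g_i\mathbf x(i)$ are shattered. The loss of $\mu$ is*
$$\Delta(\mu,\gamma)=n-\max\{m\le n: F_{shat}(\mu,m,\gamma)\ge1/2\}.$$

**Definition 2.** *For $0\le k\le n$, a code is $k$-spread if $k\,x_j\le n\,\mathbb E x_j$ almost surely for every $j$.*

In a $k$-spread code, the mean rate of each neuron is at least $k/n$ times its peak rate. For a binary neuron that is not always silent, this means being active in at least a fraction $k/n$ of the patterns. Every code is 0-spread.

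**Theorem 1.** *Let $\mu$ be a $k$-spread code and put $\eta=\min\{1,\gamma^2(1+k/\ln n)\}$. For every integer $0\le d<n$,*
$$F_{shat}(\mu,n-d,\gamma)\le C\,\frac{d+\ln(2+\eta n)}{\eta n}.\tag{2.1}$$
*Hence $\Delta(\mu,\gamma)\ge c\eta n$ whenever $\eta n\ge C$. In particular, every code has loss at least $c\gamma^2n$ when $n\ge C/\gamma^2$.*

The proof starts from a version of the criterion of Legenstein and Maass (2008, theorem 4). Let $X$ have rows $\mathbf x(i)^T$, and let $\mathbf b$ have entries $b_i=1/g_i$.

**Lemma 1.** *Let $m\ge2$. If the patterns $g_i\mathbf x(i)$ are shattered, then $X$ has rank $m$ and $X\mathbf v=\mathbf b$ has a nonnegative solution. Conversely, if $X$ has rank $m$ and there is a strictly positive solution, then they are shattered.*

A short proof is included in appendix A. Shattering thus requires a linear function that interpolates the noisy values $b_i$ and is nonnegative on all patterns, including those that were never drawn. The following lemma shows that these two demands conflict.

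**Lemma 2.** *There is an absolute constant $\delta>0$ with the following property. Let $h,t>0$, let $\mu$ be any distribution on $\mathbb R^n$, and let $\mathcal A\subseteq\mathbb R^n$ be an affine subspace of dimension at most $M+d$, where $d\ge0$. Draw $\mathbf x(1),\dots,\mathbf x(M)$ from $\mu$ and $\beta_1,\dots,\beta_M$ uniformly from $[1-h,1]$, all independently. Let $E$ be the event that both of the following hold:*

1. *The map $\mathbf v\mapsto(\mathbf v^T\mathbf x(i))_{i\le M}$ sends $\mathcal A$ onto $\mathbb R^M$.*
2. *Some $\mathbf v\in\mathcal A$ satisfies $\mathbf v^T\mathbf x(i)=\beta_i$ for all $i$ and $\mu\{\mathbf x:\mathbf v^T\mathbf x<1-t\}\le\delta$.*

*Then, for every integer $L$ with $(d+1)/\delta\le L\le\delta M$,*
$$\Pr(E)\le Ce^{-cL}+C\,\frac{t^2L}{h^2M}.$$

The idea is to add $L$ fresh patterns and lower their target values by $t$. On the event $E$, some function meets the original targets exactly and typically exceeds almost all of the new ones. The original patterns then define a face of a polytope. By the upper bound theorem, only a fraction of about $2^{-L}$ of all subsets of that size can define faces. The targets would therefore reveal about $L$ bits about which patterns are fresh.

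On the other hand, only a projection of the targets onto at most $L$ dimensions matters. When $t^2L\ll h^2M$, the noise hides the lowering in this projection. Ball's inequality for sections of the cube then shows that the projection reveals at most about $0.9L$ bits. Appendix B makes this precise and derives theorem 1.

## 3 The Trade-Off between Activity and Tolerance to Jitter

For $1\le k\le n$, put $p=k/n$. Let $\nu_p$ be the law of a variable that is 0 with probability $1-p$ and uniform on $[0,1]$ otherwise.

**Definition 3.** *The code $\mu_k$ is generated as follows. Draw $\mathbf z\in\mathbb R^n$ with independent entries from $\nu_p$. Output $\mathbf z/\|\mathbf z\|_1$ if $k/4\le\|\mathbf z\|_1\le k$, and $(1/n,\dots,1/n)$ otherwise.*

The second case has probability at most $2e^{-ck}$. Since $x_j\le4/k$ and $\mathbb Ex_j=1/n$, the code is $(k/4)$-spread.

**Theorem 2.**

*(a) If $C\ln n\le k\le n$, then $\Delta(\mu_k,\gamma)\le C(1+\gamma^2kn)\ln^3n$.*

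*(b) If $\ln^{11}n\le k\le n$ and $\gamma\le c/(\sqrt{kn}\,\ln^9n)$, then $F_{shat}(\mu_k,n,\gamma)\ge1-C/\ln n$.*

Suppose that $k\ge C\ln n$ and $\gamma^2kn\ge C\ln n$. Theorems 1 and 2 then show that the loss of $\mu_k$ is $\min\{n,\gamma^2kn\}$ up to logarithmic factors. No $(k/4)$-spread code improves on it by more than a factor $C\ln^4n$. For the case of exactly $n$ patterns we obtain the following.

**Corollary 1.** *Let $\gamma^*(n)$ be the supremum of those $\gamma$ for which some code has loss 0. For all sufficiently large $n$,*
$$n^{-1/2}(\ln n)^{-15}\le\gamma^*(n)\le Cn^{-1/2}.$$
*Moreover, let $n\to\infty$ with $\ln^{11}n\le k\le n$. Then $F_{shat}(\mu_k,n,\gamma)$ tends to 1 if $\gamma\sqrt{kn}\le c(\ln n)^{-9}$, and to 0 if $\gamma\sqrt{kn/\ln n}\to\infty$.*

Thus $n$ dense uniform patterns tolerate jitter of about $1/n$. Sparse activity raises the tolerance to about $1/\sqrt n$, and no code raises it further.

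To prove theorem 2, we start from a constant weight vector and correct it with a right inverse of $X$. Every weight must stay positive, so we need a bound on every row of that inverse.

**Lemma 3.** *For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $C_\kappa\ln n\le k\le n$, and let $d$ be a multiple of 4 with $C_\kappa\ln^3n\le d<n/8$. Let $Z$ be an $(n-d)\times n$ matrix with independent entries from $\nu_p$. With probability at least $1-n^{-\kappa}$:*

1. *$Z$ has full row rank, and its row sums lie in $[k/4,k]$.*
2. *The orthogonal projector onto $\ker Z$ has all diagonal entries at most $Cd/n$.*
3. *Every row of the pseudoinverse $Z^+$ has squared Euclidean norm at most $C_\kappa(\ln^2n)/(pd)$.*

Lemma 3 and theorem 2 are proved in appendix C.

## 4 A Nearly Optimal Code for Fixed Jitter

If $\gamma$ is fixed and $n$ grows, the bound of theorem 2 becomes trivial. A modular code removes the logarithms in $n$.

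**Theorem 3.** *For $0<\gamma\le1$ and $n\ge C/\gamma^2$,*
$$c\,\gamma^2n\;\le\;\min_\mu\Delta(\mu,\gamma)\;\le\;C\,\gamma^2n\ln^4(2/\gamma).$$

We divide most neurons into modules of size about $\gamma^{-4}$ and keep the others as a shared reserve. Each pattern activates a sparse subset of one module and up to eight reserve neurons. A few modules receive too many patterns or an unfavorable sample, and the reserve corrects the errors of their patterns. This disturbs other modules, but an expansion argument shows that the disturbance does not spread. The use of a small reserve for overloaded bins is familiar from hashing (Arbitman, Naor, & Segev, 2010). The proof is in appendix D.

## 5 Discussion

Measured by the VC-dimension, nonnegativity of the weights costs one pattern. For independent patterns with norm jitter $\gamma\ge Cn^{-1/2}$, it costs at least order $\gamma^2n$ patterns under every code, and sparse codes nearly attain this bound. We have not determined the exact logarithmic factors.

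The assumptions indicate how a circuit could avoid the loss. It could coordinate different patterns with one another: the $n$ unit vectors are shattered for all positive gains. It could also supply one inhibitory input that reports the total activity exactly. The readout could then simulate any signed weight vector, and gains do not affect linear independence. Changing the distribution of independently drawn excitatory patterns cannot replace these mechanisms.

## Appendix A: Proof of Lemma 1

Let $G=\operatorname{diag}(g_i)$ and $K=\{GX\mathbf w:\mathbf w\ge0\}\subseteq\mathbb R^m_+$. If the patterns are shattered, the convex cone $K+\mathbb R\mathbf 1$ meets every open orthant. It therefore lies in no half-space through the origin, and so equals $\mathbb R^m$.

If $K$ lay in a hyperplane, this equality would force $K$ to be the entire hyperplane. That is impossible because $K\subseteq\mathbb R^m_+$ and $m\ge2$. Hence $X$ has rank $m$. The line $\mathbb R\mathbf 1$ meets the interior of $K$, since otherwise a hyperplane containing the line would have $K$ on one side. Thus $\theta\mathbf 1\in K$ for some $\theta>0$, and rescaling gives the required solution.

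Conversely, full row rank and a positive solution imply that $K$ contains a neighborhood of $\mathbf 1$. Every dichotomy is then realized with threshold 1. ∎

## Appendix B: Proof of Theorem 1

We use standard concentration, symmetrization, and contraction inequalities as presented in Boucheron, Lugosi, and Massart (2013). We also use the following three results.

- **Upper bound theorem** (McMullen, 1970). A polytope of dimension $\rho\ge1$ with at most $N$ facets has at most $2\binom{N-\lceil\rho/2\rceil}{N-\rho}$ vertices.
- **Cube slicing** (Ball, 1989; see also Livshyts, Paouris, & Pivovarov, 2016, theorem 1.1). If $\boldsymbol\beta$ is uniform on $[1-h,1]^N$ and $\Pi$ has $r<N$ orthonormal rows, then $\Pi\boldsymbol\beta$ has density at most $(\sqrt2/h)^r$.
- **Convex concentration** (Boucheron et al., 2013, theorem 6.10). For the same $\boldsymbol\beta$ and a convex 1-Lipschitz function $f$, we have $\Pr(f>\mathbb Ef+s)\le e^{-s^2/(2h^2)}$.

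### B.1 Counting Faces

Call a set $T$ of coordinates *exposed* for a linear subspace $W$ if $W$ projects onto $\mathbb R^T$ and contains a vector that is zero on $T$ and positive elsewhere.

**Lemma 4.** *Let $M,L\ge1$, $0\le d\le L/2$, and $N=M+L$. If $W\subseteq\mathbb R^N$ has dimension at most $M+d+1$, then the fraction of $M$-element sets that are exposed is at most*
$$2\binom Ld\Big(1-\frac M{2N}\Big)^{L-d}.$$

*Proof.* An exposed set stays exposed under small perturbations of $W$, because surjectivity lets us restore the zeros by a small correction. We may therefore assume that all maximal minors of a basis matrix of $W$ are nonzero. Put $\rho=\dim W-1$. Then no nonzero vector of $W$ has more than $\rho$ zero coordinates.

Suppose that some $M$-element set is exposed. Then $M\le\rho\le M+d$, and $W$ contains a positive vector. Hence $\{\mathbf z\in W:\mathbf z\ge0,\ \mathbf 1^T\mathbf z=1\}$ is a polytope of dimension $\rho$ with at most $N$ facets. Every exposed set is contained in the zero set of a vertex, and each vertex accounts for at most $\binom\rho M$ sets.

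We apply the upper bound theorem and the identity $\binom N\rho\binom\rho M=\binom NM\binom L{\rho-M}$. The fraction of exposed sets is at most
$$2\binom L{\rho-M}\frac{\binom{N-\lceil\rho/2\rceil}{N-\rho}}{\binom N{N-\rho}}\le2\binom Ld\Big(1-\frac{\rho}{2N}\Big)^{N-\rho}.$$
The claim follows from $\rho\ge M$ and $N-\rho\ge L-d$. ∎

### B.2 Proof of Lemma 2

Let $N=M+L$. Draw $N$ patterns, $N$ values $\beta_i$, and an independent uniformly random $L$-element set $U$ of indices. The indices outside $U$ form the sample in the lemma. Put
$$\mathbf y=\boldsymbol\beta-t\mathbf 1_U,\qquad V=\{(\mathbf v^T\mathbf x(i))_{i\le N}:\mathbf v\in\mathcal A\},\qquad \ell=\lfloor2\delta L\rfloor.$$
Say that $U$ *fits* a vector $\mathbf y$ if $V$ projects onto $\mathbb R^{U^c}$ and some $\mathbf f\in V$ satisfies $f_i=y_i$ outside $U$ and $f_i>y_i$ for all but at most $\ell$ indices in $U$.

Given $E$ and a witness $\mathbf v$, Markov's inequality shows that with probability at least $1/2$, at most $\ell$ patterns in $U$ have $\mathbf v^T\mathbf x(i)<1-t$. Also, $y_i<1-t$ on $U$ almost surely. Therefore
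$$\Pr(E)\le2\Pr(U\text{ fits }\mathbf y).\tag{B.1}$$

From now on, condition on all $N$ patterns. We may assume $\dim V\ge M$, since otherwise nothing fits. Then $r=N-\dim V$ lies in $[L-d,L]$. Choose $\Pi$ with $r$ orthonormal rows whose kernel is the linear space parallel to $V$. Whether a given $U$ fits $\mathbf y$ depends only on $\Pi\mathbf y$.

*Few sets fit a fixed vector.* Fix $\mathbf y_0$, and choose a uniformly random $\ell$-element subset $J$ of $U$. If $U$ fits $\mathbf y_0$, then $J$ contains all exceptional indices with probability at least $1/\binom L\ell$. In that case $U^c$ is exposed for the linear span of $V-\mathbf y_0$ with the coordinates in $J$ deleted. This space has dimension at most $M+d+1$.

Given $J$, the set $U^c$ is uniform among the $M$-element subsets of $J^c$. Lemma 4, with $L-\ell$ in place of $L$, gives
$$\Pr(U\text{ fits }\mathbf y_0)\le2\binom L\ell\binom Ld\Big(\frac{1+\delta}2\Big)^{(1-3\delta)L}\le2\,(0.51)^L.\tag{B.2}$$
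The last inequality holds for a sufficiently small absolute constant $\delta$, which we now fix.

*The projected targets lie in a small ball.* Put $\sigma=h\sqrt{r/12}$. Let $\mathcal B\subseteq\mathbb R^r$ be the ball of radius $1.1\sigma$ around $\mathbb E\,\Pi\mathbf y$, where the mean is over both $\boldsymbol\beta$ and $U$.

We have $\mathbb E\|\Pi(\boldsymbol\beta-\mathbb E\boldsymbol\beta)\|^2=\sigma^2$. By convex concentration, this norm exceeds $1.05\sigma$ with probability at most $e^{-cr}$. The covariance matrix of $\mathbf 1_U$ is at most $(L/N)I$, so $\mathbb E\|t\Pi(\mathbf 1_U-\mathbb E\mathbf 1_U)\|^2\le t^2rL/N$. Applying Markov's inequality at $(0.05\sigma)^2$ gives
$$\Pr(\Pi\mathbf y\notin\mathcal B)\le e^{-cL}+4800\,\frac{t^2L}{h^2N}.\tag{B.3}$$

*Combining the estimates.* Given $U$, the density of $\Pi\mathbf y$ is at most $(\sqrt2/h)^r$. A ball of radius $R$ in $\mathbb R^r$ has volume at most $(2\pi eR^2/r)^{r/2}$. Hence
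$$(\sqrt2/h)^r\operatorname{vol}(\mathcal B)\le\big(1.1\sqrt{\pi e/3}\big)^r\le(1.86)^L.$$
By Fubini's theorem and equation B.2,
$$\Pr(U\text{ fits }\mathbf y,\ \Pi\mathbf y\in\mathcal B)\le\Big(\frac{\sqrt2}h\Big)^r\int_{\mathcal B}\Pr(U\text{ fits }\Pi^T\mathbf z)\,d\mathbf z\le2\,(0.95)^L.$$
Together with equations B.1 and B.3, this proves the lemma. ∎

### B.3 Derivation of Theorem 1

Let $m=n-d$ and $L=\lceil(d+1)/\delta+C_1\ln(2+\eta n)\rceil$. Choose $C_1$ so that the factor $e^{-cL}$ in lemma 2 is at most $1/(2+\eta n)$. If $L>\delta n/8$, equation 2.1 is trivial for large $C$. We therefore assume $L\le\delta n/8$, which implies $m\ge n/2\ge2$.

We first find $t>0$ with $\gamma^2/t^2\ge c\eta$ such that, with probability at least $1-2/n$,
$$\text{every }\mathbf v\ge0\text{ with }X\mathbf v=\mathbf b\text{ satisfies }\mu\{\mathbf x:\mathbf v^T\mathbf x<1-t\}\le\delta.\tag{B.4}$$
If $k<32\ln n$, take $t=1$. Then statement B.4 holds by nonnegativity.

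Otherwise, ignore neurons that are almost surely silent and put $Y_j=x_j/\mathbb Ex_j$. These variables lie in $[0,n/k]$ and have mean 1 and second moment at most $n/k$. By Chernoff's bound, all their sample means are at least $1/2$, except with probability $ne^{-k/16}\le1/n$. Since $b_i\le2$, every nonnegative solution then lies in
$$\mathcal V=\Big\{\mathbf v\ge0:\sum_jv_j\,\mathbb Ex_j\le4\Big\}.$$

With independent random signs $\epsilon_i$, the Rademacher complexity of the corresponding linear functions is at most
$$\frac4m\,\mathbb E\max_j\Big|\sum_{i\le m}\epsilon_iY_j(i)\Big|\le C\Big(\sqrt{\frac{n\ln n}{km}}+\frac{n\ln n}{km}\Big)\le C\sqrt{\frac{\ln n}k},$$
by Bernstein's inequality. The function $\psi(s)=\max\{0,1-s\}$ is 1-Lipschitz and takes values in $[0,1]$ for $s\ge0$. Apply symmetrization, contraction, and the bounded differences inequality. With probability at least $1-1/n$, the expectation of $\psi(\mathbf v^T\mathbf x)$ exceeds its sample mean by at most $C\sqrt{(\ln n)/k}$, simultaneously for all $\mathbf v\in\mathcal V$.

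For a solution of $X\mathbf v=\mathbf b$, this sample mean is at most $\gamma$. Markov's inequality now gives statement B.4 with $t=C(\gamma+\sqrt{(\ln n)/k})$. This choice satisfies $\gamma^2/t^2\ge c\eta$.

It remains to apply lemma 2. The density of $b_i$ is $1/(\gamma b^2)$ on its support, and the support contains $[1-h,1]$ for $h=\gamma/3$. The law of $b_i$ is thus a mixture in which the uniform law on $[1-h,1]$ has weight $1/3$. Let $I$ be the set of indices drawn from this component. Except with probability $e^{-cn}$, we have $M=|I|\ge n/8$.

Condition on $I$ and on all $(\mathbf x(i),b_i)$ with $i\notin I$. If these patterns are linearly dependent, shattering is impossible by lemma 1. Otherwise
$$\mathcal A=\{\mathbf v:\mathbf v^T\mathbf x(i)=b_i\text{ for all }i\notin I\}$$
has dimension $M+d$. By lemma 1, shattering together with statement B.4 implies the event $E$ of lemma 2 for the sample indexed by $I$. Consequently,
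$$F_{shat}(\mu,m,\gamma)\le\frac2n+e^{-cn}+Ce^{-cL}+\frac{CL}{\eta n},$$
which gives equation 2.1. ∎

## Appendix C: Proof of Theorem 2

The variance of $\nu_p$ lies in $[p/12,p/3]$. We use the following two inequalities.

- **Matrix Chernoff bound** (Tropp, 2012). Suppose that $H$ is a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$, and that $\mathbb EH=I$. Then $H\succeq I/2$ except with probability at most $me^{-1/(8R)}$.
- **Hoeffding's inequality for vectors** (Pinelis, 1994). For independent random signs, $\Pr(\|\sum\epsilon_i\mathbf y_i\|^2>s\sum\|\mathbf y_i\|^2)\le2e^{-s/2}$.

We also use an identity that is standard in work on least singular values. If $Z$ has full row rank, then $1/[(ZZ^T)^{-1}]_{ii}$ is the squared distance from row $i$ to the span of the other rows.

### C.1 A Lower Tail Bound

The next lemma follows from the classical characteristic function method for small-ball probabilities.

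**Lemma 5.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\mathbf z$ have independent entries from $\nu_p$, and let $S$ be positive semidefinite. If $\tau\ge p\|S\|$ and $0<s\le\sum_j\min\{S_{jj},\tau\}$, then*
$$\Pr(\mathbf z^TS\mathbf z\le c_0ps)\le2e^{-c_0ps/\tau}.$$

*Proof.* By decreasing $c_0$, we may assume that $ps/\tau$ exceeds a large constant. The characteristic function $\phi$ of $\nu_p$ satisfies
$$|\phi(y)|\le1-p+p\Big|\frac{\sin(y/2)}{y/2}\Big|\le e^{-cp\min\{1,y^2\}}.$$
Let $\mathbf y$ be centered Gaussian with covariance $S/\tau$, and put $f=(\sum_j\min\{1,y_j^2\})^{1/2}$. Then
$$\mathbb E\,e^{-\mathbf z^TS\mathbf z/(2\tau)}=\mathbb E\prod_j\phi(y_j)\le\mathbb E\,e^{-cpf^2}.$$

We have $\mathbb Ef^2\ge cs/\tau$. As a function of a standard Gaussian vector, $f$ has Lipschitz constant at most $p^{-1/2}$. Thus $\operatorname{Var}f\le1/p$ and $(\mathbb Ef)^2\ge cs/\tau$. Gaussian concentration gives $\Pr(f\le\mathbb Ef/2)\le e^{-cps/\tau}$. The displayed expectation is therefore at most $2e^{-cps/\tau}$, and Markov's inequality finishes the proof. ∎

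### C.2 Proof of Lemma 3

The claim on row sums follows from Chernoff's bound. For the other claims we use an induction over scales, as in proofs of local spectral laws (Erdős, Schlein, & Yau, 2009). Here the scale is the difference between the numbers of columns and rows.

Put $\Lambda=80/c_0$ and
$$d_r=2^rd,\qquad n_r=n-(d_r-d)/2,\qquad m_r=n_r-d_r.$$
Let $Z_r$ be the upper left $m_r\times n_r$ submatrix of $Z$. Let $D_r$ be the statement that the projector onto $\ker Z_r$ has all diagonal entries at most $\Lambda d_r/n$.

For the first $r$ with $d_r\ge n/8$, statement $D_r$ is trivial. For each smaller $r$ we have $m_r\ge13n/16$, and we derive $D_r$ from $D_{r+1}$ outside a small exceptional event. Each application of lemma 5 below is conditional on the entries that determine $S$, and is made only when these entries satisfy its hypotheses. We never condition on $D_{r+1}$.

*Step 1: Distances between rows are large.* Let $Y$ consist of the first $n_{r+1}=n_r-d_r/2$ columns of $Z_r$. Then $\ker Y\subseteq\ker Z_{r+1}$. Under $D_{r+1}$, the projector $Q$ onto $\ker Y$ has trace at least $d_r/2$ and diagonal entries at most $2\Lambda d_r/n$.

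Deleting row $i$ of $Y$ gives a kernel projector $Q^{(i)}\succeq Q$ that is independent of that row. Apply lemma 5 with $S=Q^{(i)}$, $s=d_r/2$, and $\tau=\max\{2\Lambda d_r/n,p\}$. Outside an event of probability $2ne^{-c\min\{k,d_r\}}$, the matrix $\Gamma=YY^T$ is invertible and
$$(\Gamma^{-1})_{ii}\le\frac2{c_0pd_r}\quad\text{for all }i.\tag{C.1}$$

*Step 2: The remaining columns raise the least eigenvalue.* Condition on a matrix $Y$ that satisfies equation C.1. Split the other $d_r/2$ columns of $Z_r$ into pairs, and let $\mathbf w_1,\dots,\mathbf w_{d_r/4}$ be the differences within pairs. Then
$$Z_rZ_r^T\succeq\Gamma+\tfrac12\sum_l\mathbf w_l\mathbf w_l^T.$$

Each $\mathbf w_l$ has independent symmetric entries in $[-1,1]$. Except with probability $e^{-ck}$, at most $4k$ of them are nonzero. Condition on their absolute values and apply Hoeffding's inequality for vectors. With equation C.1, this gives
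$$\mathbf w_l^T\Gamma^{-1}\mathbf w_l\le K:=C(n/d_r)\ln n$$
with probability at least $1-n^{-3}$.

Let $\tilde{\mathbf w}_l$ equal $\mathbf w_l$ when this inequality holds, and 0 otherwise. Since $\|\mathbf w_l\|^2\le n$,
$$\mathbb E\,\tilde{\mathbf w}_l\tilde{\mathbf w}_l^T\succeq(p/6-n^{-2})I\succeq(p/12)I.$$
Put $\omega=1/(8(\kappa+4)K\ln n)\le1/2$, $H=\Gamma+\omega\sum_l\tilde{\mathbf w}_l\tilde{\mathbf w}_l^T$, and $\Sigma=\mathbb EH\succeq\Gamma$. Each random summand of $\Sigma^{-1/2}H\Sigma^{-1/2}$ has norm at most $\omega K$. The deterministic summand can be cut into equal pieces that satisfy the same bound. The matrix Chernoff bound shows that, except with probability $n^{-\kappa-3}$,
$$Z_rZ_r^T\succeq H\succeq\Sigma/2\succeq\lambda I,\qquad\lambda:=\frac{\omega pd_r}{96}=c_\kappa\frac{pd_r^2}{n\ln^2n}.\tag{C.2}$$
Here $c_\kappa>0$ depends only on $\kappa$.

*Step 3: Many distances between rows are not too large.* Cover at least half of the rows of $Z_r$ by disjoint blocks of $2d_r$ rows, and pair the rows within each block. Fix a block and condition on the rows outside it. If these are linearly independent, as equation C.2 implies, the projector $Q'$ onto their kernel has rank $3d_r$.

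For a pair $\mathbf z,\mathbf z'$ in the block, $\mathbb E\|Q'(\mathbf z-\mathbf z')\|^2\le2pd_r$. Independently for each pair, this squared norm is at most $8pd_r$ with probability at least $3/4$. It bounds the squared distance of either member from the span of all other rows. Outside an event of probability $ne^{-d_r/8}$, at least half of the pairs in every block satisfy this bound. Hence
$$[(Z_rZ_r^T)^{-1}]_{ii}\ge\frac1{8pd_r}\quad\text{for at least }m_r/4\ge n/5\text{ indices }i.\tag{C.3}$$

*Step 4: The induction closes.* Let $\mathbf a_j$ be column $j$ of $Z_r$, and put
$$S_j=(Z_rZ_r^T-\mathbf a_j\mathbf a_j^T+\lambda I)^{-1}.$$
This matrix is independent of $\mathbf a_j$ and has norm at most $1/\lambda$. Under equation C.2 it satisfies $S_j\succeq\frac12(Z_rZ_r^T)^{-1}$. By equation C.3, lemma 5 applies with
$$s=\frac n{80pd_r},\qquad\tau=\max\Big\{\frac1{16pd_r},\frac p\lambda\Big\},\qquad\frac{ps}\tau=\min\Big\{\frac k5,\frac{c_\kappa d_r}{80\ln^2n}\Big\}.$$
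Outside an event of probability $2ne^{-c_0ps/\tau}$, we obtain $\mathbf a_j^TS_j\mathbf a_j\ge n/(\Lambda d_r)$ for all $j$. The Sherman–Morrison formula gives
$$\lambda\,[(Z_r^TZ_r+\lambda I)^{-1}]_{jj}=\frac1{1+\mathbf a_j^TS_j\mathbf a_j}\le\frac{\Lambda d_r}n.\tag{C.4}$$
The kernel projector of $Z_r$ is at most $\lambda(Z_r^TZ_r+\lambda I)^{-1}$, so $D_r$ follows.

There are $O(\ln n)$ stages. For sufficiently large $C_\kappa$, all exceptional events together have probability at most $n^{-\kappa}$. At $r=0$, equation C.2 gives full row rank and
$$Z^+(Z^+)^T\preceq2(Z^TZ+\lambda I)^{-1}.$$
By equation C.4, every row of $Z^+$ has squared norm at most $2\Lambda d/(n\lambda)\le C_\kappa(\ln^2n)/(pd)$. ∎

### C.3 Proof of Part (a)

Put $\bar b=\mathbb Eb_i\ge1$ and $\boldsymbol\xi=\mathbf b-\bar b\mathbf 1$. The entries $\xi_i$ are independent, centered, and bounded in absolute value by $2\gamma$. Since $X\mathbf 1=\mathbf 1$, lemma 1 applied to $\mathbf v=\bar b\mathbf 1+\mathbf u$ shows that the patterns are shattered if
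$$X\text{ has full row rank and }X\mathbf u=\boldsymbol\xi\text{ for some }\mathbf u\text{ with }\|\mathbf u\|_\infty<1.\tag{C.5}$$

On the event in lemma 3, we have $X=D^{-1}Z$, where $D$ is the diagonal matrix of row sums. Thus $R=Z^+D$ is a right inverse of $X$. By lemma 3 and Hoeffding's inequality, with probability at least $1-2n^{-\kappa}$,
$$\max_j\|R_{j\cdot}\|_2\le C'_\kappa\sqrt{\frac{kn\ln^2n}d},\qquad\|R\boldsymbol\xi\|_\infty\le C'_\kappa\,\gamma\sqrt{\frac{kn\ln^3n}d}.\tag{C.6}$$

Take $\kappa=2$, and let $d$ be the least multiple of 4 above $C(1+\gamma^2kn)\ln^3n$. If $d<n/8$, condition C.5 holds with probability at least $1/2$. Otherwise the claim follows from $\Delta\le n\le8d$. ∎

### C.4 Proof of Part (b)

We may assume that $n$ is large. Let $\mathbf z(1),\dots,\mathbf z(n)$ be the patterns before normalization, and let $\sigma_i=\|\mathbf z(i)\|_1$. Apply lemma 3 with $\kappa=2$ to the matrix $Z$ of the first $m=n-d$ patterns, where $d=\Theta(\ln^3n)$ is the least admissible value.

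Except with probability $O(1/n)$, all $\sigma_i$ lie in $[k/4,k]$ and equation C.6 holds. We obtain a vector $\mathbf u_0$, independent of the last $d$ patterns, with
$$\mathbf z(i)^T\mathbf u_0=\sigma_i\xi_i\quad(i\le m),\qquad\|\mathbf u_0\|_\infty\le t:=C\gamma\sqrt{kn}.$$

We next bound the residuals $\rho_i=\sigma_i\xi_i-\mathbf z(i)^T\mathbf u_0$ for $i>m$. By Bernstein's inequality, except with probability $O(1/n)$:

- every column sum of $Z$ is within $C\sqrt{k\ln n}$ of $mp/2$;
- for every $i>m$, the value $\mathbf z(i)^T\mathbf u_0$ is within $Ct\sqrt{k\ln n}$ of $(p/2)\mathbf 1^T\mathbf u_0$.

Adding the first $m$ equations gives $(mp/2)|\mathbf 1^T\mathbf u_0|\le2nk\gamma+Cnt\sqrt{k\ln n}$. It follows that $|\rho_i|\le Ct\sqrt{k\ln n}$.

For $i>m$, choose a unit vector $\mathbf q_i$ orthogonal to the other $n-1$ patterns and depending only on them. It lies in $\ker Z$, so $\|\mathbf q_i\|_\infty\le C\sqrt{d/n}$ on the event in lemma 3. For any fixed unit vector $\mathbf q$ satisfying this bound, the Berry–Esseen theorem gives
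$$\Pr\big(|\mathbf z(i)^T\mathbf q|\le\sqrt p\,(\ln n)^{-4}\big)\le C\big((\ln n)^{-4}+\sqrt{d/k}\big)\le C(\ln n)^{-4}.$$
Hence, except with probability $C/\ln n$, we have $|\mathbf z(i)^T\mathbf q_i|>\sqrt p\,(\ln n)^{-4}$ for all $i>m$. The $n$ patterns are then linearly independent, and
$$\mathbf u=\mathbf u_0+\sum_{i>m}\frac{\rho_i}{\mathbf z(i)^T\mathbf q_i}\,\mathbf q_i$$
solves $X\mathbf u=\boldsymbol\xi$. Finally,
$$\|\mathbf u\|_\infty\le t+Cd\,t\sqrt{k\ln n}\,\frac{\ln^4n}{\sqrt p}\sqrt{\frac dn}\le C\gamma\sqrt{kn}\,\ln^9n<1,$$
so condition C.5 holds. ∎

## Appendix D: Proof of Theorem 3

The lower bound is part of theorem 1. For the upper bound we may assume that $\gamma$ is below a small absolute constant, since $\Delta\le n$. If $n\le\gamma^{-7}$, use theorem 2(a) with $k=C\ln n$. Assume from now on that $n>\gamma^{-7}$.

*The code.* Put $B=\lceil\gamma^{-4}\rceil$. For a large constant $C_1$, choose $\varepsilon$ between $C_1\gamma^2\ln^4B$ and twice this value, with $\varepsilon B$ a multiple of 4. For small $\gamma$ we have $\varepsilon<1/8$ and $B\le\varepsilon n$. Form $J=\lfloor(1-\varepsilon)n/B\rfloor$ modules of $B$ neurons. The remaining neurons form the reserve, whose size lies between $\varepsilon n$ and $2\varepsilon n$.

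A pattern is generated in two independent steps.

1. Choose a module uniformly. Place on it one half of a sample from the $B$-dimensional code $\mu_k$, where $k=C\ln B$.
2. Make eight independent uniform draws from the reserve. Add $1/16$ to the rate of the chosen neuron for each draw.

We verify condition C.5 with probability at least $1/2$ for $m=\lfloor(1-2\varepsilon)JB\rfloor\ge n-5\varepsilon n$ patterns.

*Few modules are bad.* Call a module *good* if it receives at most $(1-\varepsilon)B$ patterns and the matrix of its $\mu_k$-samples has a right inverse $R$ with
$$\|R\boldsymbol\xi'\|_\infty\le1/8,\qquad\max_{j,i}|R_{ji}|\le1/(8\gamma).$$
Here $\boldsymbol\xi'$ is the restriction of $\boldsymbol\xi$ to the patterns of the module. Empty modules count as good.

By Bernstein's inequality, the load exceeds $(1-\varepsilon)B$ with probability at most $e^{-\varepsilon^2B/3}\le B^{-15}$. For smaller loads, use equation C.6 in dimension $B$ with $d=\varepsilon B$ and $\kappa=15$. It also applies when there are fewer rows: add independent rows, and delete the corresponding columns of the right inverse before applying Hoeffding's inequality. For large $C_1$, a module is therefore bad with probability at most $B^{-14}$.

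Split the patterns of each module, in order of their indices, into as few *groups* of size at most $B$ as possible. A nonempty good module gives exactly one group. Call a group bad if its module is bad. The number of groups in a module has second moment at most 9. By the Cauchy–Schwarz inequality, the expected number of bad groups is at most $3JB^{-7}\le3nB^{-8}$. With probability at least $1-6/B$, their number $s_0$ is at most $nB^{-7}/2$.

*Few draws are repeated.* For a collection of patterns, define the number of *repeats* as the number of its reserve draws minus the number of distinct neurons drawn. The draws are independent of the groups. The probability that some collection of $s$ groups, with $1\le s\le nB^{-6}$, has at least $2s$ repeats is at most
$$\sum_s\binom ns\binom{8Bs}{2s}\Big(\frac{8Bs}{\varepsilon n}\Big)^{2s}\le\sum_s\Big(\frac{CB^4s}{\varepsilon^2n}\Big)^s\le\frac{C}B,$$
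where we used $\varepsilon^2\ge1/B$. The same estimate holds with single patterns in place of groups. Assume that neither event occurs and that $s_0\le nB^{-7}/2$. This has probability at least $1-C/B\ge1/2$.

*Selecting the patterns that use the reserve.* Start with the collection $\mathcal F$ of bad groups. As long as some other group has at least four draws among the neurons drawn by $\mathcal F$, add it to $\mathcal F$. If $s_0=0$, nothing is added. Otherwise the process stops before $s_0$ additions, since that many would give $2s_0$ groups with at least $4s_0$ repeats.

The final collection $\mathcal F$ thus contains at most $nB^{-6}$ patterns, and it contains all or none of the patterns of each module. Every remaining module is good and has at most three draws among the neurons drawn by $\mathcal F$.

*Solving the system.* Any $s$ patterns of $\mathcal F$ draw at least $6s$ distinct neurons. By Hall's theorem, we can assign to each such pattern six of its drawn neurons, with no neuron assigned twice.

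Set $u_j=\alpha_i$ on the six neurons assigned to pattern $i$. Set $u_j=0$ on the other reserve neurons and on the modules of $\mathcal F$. In the equation for pattern $i$, the unknown $\alpha_i$ has coefficient at least $6/16$, and the other coefficients sum to at most $2/16$. The system for $\boldsymbol\alpha$ is strictly diagonally dominant, so it has a solution with $\|\boldsymbol\alpha\|_\infty\le4\|\boldsymbol\xi\|_\infty\le8\gamma$.

In each remaining module, these reserve values contribute a vector $\boldsymbol\rho$ to the equations, with $\|\boldsymbol\rho\|_1\le3\cdot8\gamma/16=3\gamma/2$. On that module set $\mathbf u=2R(\boldsymbol\xi'-\boldsymbol\rho)$. This solves its equations, with all entries bounded in absolute value by $2(1/8+3/16)<1$.

We have obtained $X\mathbf u=\boldsymbol\xi$ with $\|\mathbf u\|_\infty<1$. With $\mathcal F$, the assignment, and the right inverses held fixed, the same procedure solves the system for every right-hand side. Hence $X$ has full row rank, and condition C.5 holds. The loss is at most $5\varepsilon n\le C\gamma^2n\ln^4(2/\gamma)$. ∎
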